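# Overfitted Meta-Learning with a Learned Representation: Benign at Depth Two, Tempered in Deeper Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on many similar tasks can fit every noisy sample of every task and still learn a new task from a few examples. Existing theory of overfitted meta-learning treats one-layer models, which learn no representation and gain almost nothing from a few examples in high dimension. We study the minimum $\ell_2$-norm interpolator of a wide network with a shared body and one head per task, using $m$ tasks, $n$ samples per task, $p$ isotropic Gaussian features and noise variance $\sigma^2$.

For linear networks of depth $L$ we determine the descent curve exactly. If $p/n\to\gamma>1$ and $m/p\to\infty$, the excess risk on a new task converges to $\sigma^2\max\{1/(\gamma-1),\,L-2\}$. Overfitting can therefore be benign at depth two, and each further layer costs exactly $\sigma^2$. At depth two we prove matching non-asymptotic bounds for $m\ge p$: the risk is of the order of the Bayes risk plus $\sigma^2[n/p+(n/p)^{2/5}(p/m)^{3/10}]$. Finally, we show that two-layer ReLU networks also overfit benignly, and attain the optimal dimension-free few-shot rate when the tasks share a hidden layer.

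## 1 Introduction

Meta-learning uses many related tasks to make a new task learnable from few samples. The networks used for it are often large enough to fit all training data, noise included. The basic theoretical question is when such a network has nevertheless learned how to learn.

For a single linear regression task, interpolation is well understood. It is *benign* (the excess risk vanishes) when the features have a few strong directions that carry the signal and many weak directions that absorb the noise (Bartlett et al., 2020; Tsigler & Bartlett, 2023). Other spectra make it *tempered*, meaning that the excess risk tends to a positive constant (Mallinar et al., 2022). In these results the spectrum is an assumption. In meta-learning it is an outcome of training.

Bernacchia (2021), Chen et al. (2022) and Ju et al. (2023) analyze overfitted model-agnostic meta-learning (MAML) for one-layer models, where only an initial weight vector is learned. Our starting point is Ju et al. (2023), who study the descent curve under Gaussian features as a step toward neural networks. Their Proposition 1 shows the limit of that model: adaptation with $n$ samples removes at most a fraction $n/(n+p+1)$ of the error caused by task diversity.

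Few-shot learning thus needs a learned representation. Guarantees for learning one use a known rank, an explicit regularizer or a train–validation split. Yüksel et al. (2024) observe that plain overparameterized multi-task training also transfers well, and pose its explanation as an open problem. Appendix A reviews this literature.

We analyze the min $\ell_2$-norm interpolator of a network in which every layer is trained. It uses no rank, penalty level or data split, and it interpolates again on the new task. We give its exact limiting risk at every depth (Theorem 1), its finite-sample risk up to constants at depth two (Theorem 2), and an optimal rate for two-layer ReLU networks (Theorem 3). The proofs show that a two-layer network builds a benign spectrum out of isotropic inputs, whereas a deeper linear network keeps too few directions to absorb the noise.

## 2 System Model

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_j(M)$ for the $j$-th largest singular value of $M$.

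### 2.1 Data generation model

There are $m$ training tasks and one test task, all i.i.d. Each has $n<p$ samples. In the linear model, task $i$ has data
$$y_i=X_iw_i+\sigma\xi_i,\qquad X_i\in\mathbb R^{n\times p},\quad \sigma>0.$$
The test task is written $(X,w,\xi,y)$.

**Assumption 1 (Gaussian features and noise).** The entries of $X$ and $\xi$ are i.i.d. $\mathcal N(0,1)$ and independent of the task.

**Assumption 2 (Task distribution).** We have $w=\Sigma^{1/2}\zeta$, where $\mathbb E\zeta\zeta^\top=I$ and $\zeta$ has sub-Gaussian norm at most $C_w$. The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $\Sigma$ satisfy $\nu_1\ge\sigma^2/n$.

The tasks need not be centered. For example, they may be Gaussian fluctuations around a common mean on $s$ true features, as in the model of Ju et al. (2023). Constants $c,C$ depend only on $C_w$ unless stated otherwise.

### 2.2 Learning process

A linear network of depth $L\ge2$ predicts $x^\top Ba_i$ on task $i$. The body $B=B_1\cdots B_{L-1}$ is shared, and all hidden widths are at least $p$. A *min-norm solution* is any minimizer of
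$$\sum_{l}\|B_l\|_F^2+\sum_i\|a_i\|^2\quad\text{subject to}\quad X_iBa_i=y_i\ \text{ for all } i. \tag{1}$$
These are the solutions selected by vanishing weight decay.

On the test task we freeze the body and fit the least-squares head of minimum norm. With $D=BB^\top$, the resulting predictor and its excess risk are
$$\hat w=DX^\top(XDX^\top)^{+}y,\qquad \mathcal R(D)=\mathbb E\|\hat w-w\|^2 .$$
The expectation is over the test task only. Rescaling $D$ does not change $\mathcal R(D)$.

A two-layer ReLU network predicts $\sum_ja_{ij}\phi(b_j^\top\tilde x)$, where $\phi(t)=\max\{t,0\}$ and $\tilde x=(x,1)$. Its width is any number exceeding $mn$. It minimizes $\sum_j\|b_j\|^2+\sum_i\|a_i\|^2$ subject to interpolation, and is adapted in the same way. For a probability measure $\mu$ on the unit sphere of $\mathbb R^{p+1}$, put
$$K_\mu(x,x')=\int\phi(b^\top\tilde x)\,\phi(b^\top\tilde x')\,d\mu(b).$$

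### 2.3 Min-norm solutions as learned kernels

Define $\ell_\tau(D)=y^\top(XDX^\top+\tau I)^{-1}y$. Let $\mathcal L_\tau$ be its expectation, $\hat{\mathcal L}_\tau$ its average over the training tasks, and $\hat{\mathcal L}_0=\lim_{\tau\downarrow0}\hat{\mathcal L}_\tau$. For a measure $\mu$, define the same quantities with the Gram matrix $K_\mu(X)$ in place of $XDX^\top$. Put
$$q=\frac1{L-1},\qquad\mathcal D=\{D\succeq0:\operatorname{tr}D^q=n\}.$$

**Lemma 1.** Every min-norm solution has the following properties.

1. In a linear network, a multiple of $\hat D=BB^\top$ minimizes $\hat{\mathcal L}_0$ over $\mathcal D$.
2. If $L=2$, then $\hat W=[Ba_1,\dots,Ba_m]$ has the least nuclear norm among interpolating matrices, and $\hat D=(\hat W\hat W^\top)^{1/2}$.
3. In a ReLU network, the kernel of the hidden layer is a multiple of $K_{\hat\mu}$, where $\hat\mu$ minimizes $\hat{\mathcal L}_0$ over all probability measures on the sphere.

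These reductions are standard, and Appendix B recalls their proofs.

## 3 Main Results

Two quantities govern the linear case:
$$b_{\rm task}=\sum_j\min\Big\{\frac{\nu_j}{\sigma^2},\frac1n\Big\},\qquad b_{\rm fit}=\frac np+\Big(\frac np\Big)^{2/5}\Big(\frac pm\Big)^{3/10}.$$
If the tasks lie in an $s$-dimensional subspace, then $b_{\rm task}\le s/n$.

### 3.1 The descent curve at every depth

**Theorem 1.** Fix $L\ge2$ and $\sigma>0$. Under Assumptions 1 and 2, let $n\to\infty$ with
$$p/n\to\gamma\in(1,\infty],\qquad m/p\to\infty,\qquad \operatorname{tr}\Sigma=O(1),\qquad b_{\rm task}\to0 .$$
If $(L,\gamma)=(2,\infty)$, assume also $\log m=o(n)$. Then, for any choice of min-norm solutions,
$$\mathcal R(\hat D)\ \longrightarrow\ \sigma^2\max\Big\{\frac1{\gamma-1},\ L-2\Big\}\quad\text{in probability.}$$

**1) Depth sets the descent floor.** For $L\ge3$, more features help until $p/n=(L-1)/(L-2)$. Beyond that point the risk stays at $(L-2)\sigma^2$, however many features, tasks or hidden units are added. Only $L=2$ descends to zero.

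**2) The shared structure is learned at every depth.** The limit does not involve $\Sigma$, whereas single-task interpolation has risk at least $(1-n/p)\operatorname{tr}\Sigma$. All remaining error is fitted noise.

**3) The cost of depth is specific to multi-task training.** With one task, problem (1) gives the same predictor at every depth.

### 3.2 The finite-sample risk at depth two

**Theorem 2.** Let $L=2$. Under Assumptions 1 and 2, suppose $m\ge p$, $n\ge C\log m$ and $b_{\rm task}+b_{\rm fit}\le c$. With probability at least $1-Ce^{-cn}$, every min-norm solution satisfies
$$\mathcal R(\hat D)\le C\sigma^2(b_{\rm task}+b_{\rm fit}).$$
If $w\sim\mathcal N(0,\Sigma)$, then on the same event
$$\mathcal R(\hat D)\ge c\,\sigma^2(b_{\rm task}+b_{\rm fit}),$$
and every learner, even one that knows $\Sigma$, has risk at least $\sigma^2b_{\rm task}/2$.

**4) Heavy overparameterization makes overfitting free.** If $p\ge n^{7/2}$, then $b_{\rm fit}\le2b_{\rm task}$. The interpolator is then within a constant factor of the Bayes risk using only $m=p$ tasks. The bound involves no eigengap, condition number or signal size.

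**5) The descent has two speeds.** While $p^3\le mn^2$, the term $b_{\rm fit}$ is of order $n/p$, as in single-task regression. After that it decays only as $n^{2/5}m^{-3/10}p^{-1/10}$, because the body aligns with directions that happen to correlate with the training noise.

### 3.3 Nonlinear representations

Now let the labels be $f(x)+\sigma\xi$ for a random function $f$. We say that the tasks *share a hidden layer of size $R$* if, for some unknown probability measure $\mu_*$ on the sphere,
$$f(x)=\int a(b)\phi(b^\top\tilde x)\,d\mu_*(b),\qquad \mathbb E\exp\big(\|a\|_{L^2(\mu_*)}^2/R^2\big)\le2 .$$
Let $\hat f_k$ be the predictor adapted from $k$ samples of the test task.

**Theorem 3.** Under Assumption 1, let the tasks share a hidden layer of size $R\in[\sigma,\sigma\sqrt n]$. Suppose $n\ge C$, $p\ge n^3$ and $m\ge pn^{22}$. Then the min-norm ReLU network satisfies
$$\frac1n\sum_{k=1}^{n-1}\mathbb E\min\big\{(\hat f_k(x)-f(x))^2,\ \sigma^2\big\}\le\frac{C\sigma R}{\sqrt n},$$
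where the expectation is over all data and a fresh input $x$. For some such task distribution, the left side is at least $c\sigma R/\sqrt n$ for every learner, even one that knows the distribution.

**6) Benign overfitting at depth two does not need linearity.** The rate is free of the dimension and of both the teacher's and the learner's width. The required number of tasks is linear in $p$. We have not optimized the powers of $n$. Unlike Theorem 2, this result truncates the loss and averages over the number of test samples.

## 4 Tightness of the Bounds and Proof Sketch

A simple calculation suggests Theorem 1. If $D\in\mathcal D$ has $k$ equal nonzero eigenvalues, the cost of fitting noise is proportional to $k^{L-1}/(k-n)$. For $L\ge3$ this is least at $k=n(L-1)/(L-2)$. Interpolation in that many dimensions has risk $\sigma^2n/(k-n)=(L-2)\sigma^2$.

The next two propositions make this rigorous. Both assume the hypotheses of Theorem 1 with $(L,\gamma)\ne(2,\infty)$. Put
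$$\bar u=\max\{1-q,\,1/\gamma\}\in(0,1),\qquad \rho_*=\frac{\bar u^{\,1-1/q}}{1-\bar u}.$$

**Proposition 1.** For fixed $\delta>0$ and $\tau=\delta n$, we have $\sup_{D\in\mathcal D}\big(\mathcal L_\tau(D)-\hat{\mathcal L}_\tau(D)\big)\le o_P(1)$.

**Proposition 2.** (i) Some $D^\circ\in\mathcal D$ has $\hat{\mathcal L}_0(D^\circ)\le\sigma^2\rho_*+o_P(1)$. (ii) Let $\tau\to\infty$ with $\tau=o(n)$. Any deterministic sequence $D\in\mathcal D$ with $\mathcal L_\tau(D)\le\sigma^2\rho_*+o(1)$ has $\mathcal R(D)\to\sigma^2\bar u/(1-\bar u)$.

For Theorem 2 we bound the nuclear norm from both sides with the same leading constant. Define
$$\varepsilon=b_{\rm task}+b_{\rm fit},\qquad s=\#\{j:\nu_j\ge\sigma^2/n\},\qquad\lambda=\sqrt m+\sqrt p+\sqrt n .$$
Let $P$ project onto the top $s$ eigenvectors of $\Sigma$. Put $W^0=P[w_1,\dots,w_m]$ and $r_i=(I-P)w_i$, and let $P'$ project onto the row space of $W^0$. For $\Delta=[\delta_1,\dots,\delta_m]$, write
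$$\Delta^\perp=(I-P)\Delta(I-P'),\qquad\psi(\delta)=\sqrt{\sigma^2+\|\delta\|^2}-\sigma,\qquad\Psi(\Delta)=\sum_i\psi(\delta_i).$$
Lemma 3 below defines a compact set $\mathcal G$ of typical $p\times m$ Gaussian matrices, all of norm at most $\lambda$. Under the hypotheses of Theorem 2, the following two statements hold with probability at least $1-Ce^{-cn}$.

**Proposition 3.** Some interpolating matrix $W^0+Z$ has $\lambda\|Z\|_*\le(1+C\varepsilon)\sigma m\sqrt n$.

**Proposition 4.** Every interpolating matrix $W^0+\Delta$ has
$$\max_{G\in\mathcal G}\langle G,\Delta^\perp\rangle\ge(1-C\varepsilon)\sigma m\sqrt n+\tfrac18\sqrt n\,\Psi(\Delta).$$

The leading terms cancel. What remains forces the spectrum of $\hat D$ to spread over at least $cn/\varepsilon$ directions. When $b_{\rm fit}$ dominates, it also confines most of the spectrum to $Cn/b_{\rm fit}$ directions, which gives the lower bound.

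For Theorem 3, the squared norm of an interpolating head equals a weighted sum of its sequential prediction errors. Minimizing head norms over many tasks therefore controls the few-shot error. Appendices C, D and E prove the three theorems.

## 5 Conclusion

Min-norm interpolation of many tasks learns a representation that supports few-shot learning. Overfitting is benign for two-layer networks, linear or ReLU, and a linear network of depth $L$ has a risk floor of exactly $(L-2)\sigma^2$. Our results concern global minimizers of joint training. They do not describe gradient descent trajectories or MAML with a validation split. Non-Gaussian features, the regime $m<p$ and deep nonlinear networks are not covered.

## Appendix A: Related Work

Rates for learning a shared subspace are given by Tripuraneni et al. (2021) and Du et al. (2021), and more recently by Ding et al. (2026) and Cai et al. (2026). Boursier et al. (2022) allow sub-Gaussian features and use a tuned nuclear norm penalty followed by truncation to the true rank $s$. Their new-task bound is roughly $s^2p/n^2$. Saunshi et al. (2021) show that objectives without a data split can have minimizers that transfer poorly. Theorem 2 shows that the solution of (1) transfers well.

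For ReLU networks, Du et al. (2021) give few-shot guarantees with tuned regularization in both stages. Nakhleh et al. (2024) relate min-norm multi-task interpolation to kernel methods. Theorem 3 gives a risk bound for such interpolators under noise.

In single-task problems, Zhou et al. (2023) prove consistency of nuclear norm interpolation for dense Gaussian measurements of very rectangular matrices. Defilippis et al. (2025) predict an exponent $2/5$ for overfitted quadratic networks, using state evolution beyond its proven range. Chatterji & Long (2023) show that depth does not change the variance of single-output linear networks trained by gradient flow. We know of no earlier depth law like Theorem 1.

Several tools are borrowed.

- Lemma 1 follows Argyriou et al. (2008) and Dai et al. (2021).
- Lemma 2 is a moment version of the analysis of Tsigler & Bartlett (2023).
- Pairing a sharp norm bound with Gordon's inequality follows Koehler et al. (2021). A blockwise comparison appears in Akhtiamov et al. (2024).
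- The sequential identity in Appendix E is that of Zhdanov & Kalnishkan (2013). Liang & Recht (2023) apply the same idea to interpolation with a fixed kernel.

## Appendix B: Some Useful Lemmas

We freely use Gaussian concentration, Bernstein's inequality, $\chi^2$ and Beta tail bounds, and the extreme singular value bounds for sub-Gaussian matrices (Vershynin, 2012). We also use Proposition 10.4 of Halko et al. (2011): a standard Gaussian $n\times N$ matrix $\Gamma$ with $N\ge n+4$ satisfies
$$\Pr\Big\{\|\Gamma^+\|\ge \frac{e\sqrt N}{N-n+1}\,t\Big\}\le t^{-(N-n+1)},\qquad t\ge1. \tag{2}$$
Write $Y\prec y$ if, for each fixed $r$, $(\mathbb E|Y|^r)^{1/r}\le C_ry$ once $n\ge C_r$. By Hölder's inequality such bounds can be multiplied.

### B.1 Proof of Lemma 1

Given the body, the cheapest heads cost $m\hat{\mathcal L}_0(D)$. Given $D$, the cheapest body costs $(L-1)\operatorname{tr}D^q$. The lower bound is Hölder's inequality for Schatten norms with AM–GM, and a balanced factorization attains it. Homogeneity gives part 1.

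For $L=2$, the cheapest factorization of a matrix $W$ costs $2\|W\|_*$. Stationarity under $(B,a_i)\mapsto(BT,T^{-1}a_i)$ gives $B^\top B=\sum_ia_ia_i^\top$. Hence $\hat W\hat W^\top=\hat D^2$.

For part 3, let $\Lambda=\sum_j\|b_j\|^2$, and let $\hat\mu$ put mass $\|b_j\|^2/\Lambda$ at $b_j/\|b_j\|$. The network costs
$$\Lambda+m\hat{\mathcal L}_0(\hat\mu)/\Lambda\ \ge\ 2\big(m\hat{\mathcal L}_0(\hat\mu)\big)^{1/2}.$$
If $\hat{\mathcal L}_0(\mu)<\infty$, write $y_i=K_\mu(X_i)\alpha_i$. By Carathéodory's theorem, a measure with at most $mn+1$ atoms satisfies the same equations. It has the same value $\hat{\mathcal L}_0=m^{-1}\sum_i\alpha_i^\top y_i$, so it yields an interpolating network of cost $2(m\hat{\mathcal L}_0(\mu))^{1/2}$. ∎

### B.2 The risk of a fixed representation

Work in an eigenbasis of $D$, with eigenvalues $d_1\ge d_2\ge\cdots$. Let $x_j\in\mathbb R^n$ be the columns of $X$. Put $A=XDX^\top$ and, for an index set $S$,
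$$A_S=X_SD_SX_S^\top,\qquad \mathsf V(S)=\mathbb E\|D_SX_S^\top A^{-1}\|_F^2 .$$
Then $\mathcal R(D)=\mathsf{Bias}+\sigma^2\mathsf V([p])$, where $\mathsf{Bias}$ is the risk when $y=Xw$.

**Lemma 2.** Fix $c_0\in(0,1)$. For $\theta>0$, let $H=\{j:d_j>\theta\}$ and let $T$ be its complement. Suppose $n\ge C$, $|H|\le n/2$ and $(1+c_0)n\theta\le\operatorname{tr}D_T\le n\theta/c_0$. Then, with constants depending on $c_0$,
$$\|A_T^{-1}\|\prec\frac1{n\theta},\qquad\mathsf{Bias}\le C\theta^2\operatorname{tr}\big(\Sigma(D+\theta I)^{-2}\big),\qquad \mathsf V(S)\le\frac Cn\sum_{j\in S}\min\Big\{1,\frac{d_j^2}{\theta^2}\Big\}$$
for $S=H$ and for every $S\subseteq T$.

*Proof.* Let $N=\lfloor(1+c_0)n\rfloor$. The vector $(d_j/\theta)_{j\in T}$ has entries in $[0,1]$ and sum at least $N$. It therefore dominates a convex combination of indicators of $N$-element sets. So $A_T/\theta$ dominates a convex combination of Wishart matrices with $N$ degrees of freedom. Concavity of the least eigenvalue, Jensen's inequality and (2) give the first claim.

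Also $\|A_T\|\prec n\theta$, $\|X_H\|\prec\sqrt n$ and $\|X_H^+\|\prec n^{-1/2}$. Hence $M=X_H^\top A_T^{-1}X_H+D_H^{-1}$ has $\|M^{-1}\|\prec\theta$. Woodbury's identity gives
$$\hat w_H=M^{-1}X_H^\top A_T^{-1}\,y,\qquad\hat w_T=D_TX_T^\top A_T^{-1}\,(y-X_H\hat w_H).$$
Both coefficient matrices have norm $\prec n^{-1/2}$. The first has rank at most $|H|$, which bounds $\mathsf V(H)$. For $S\subseteq T$, use $\|D_SX_S^\top A^{-1}\|_F\le\|A_T^{-1}\|\,\|X_SD_S\|_F$.

If $y=Xw$, then
$$\hat w_H-w_H=-M^{-1}D_H^{-1}w_H+M^{-1}X_H^\top A_T^{-1}X_Tw_T .$$
For fixed $w$ its norm is $\prec\theta\|D_H^{-1}w_H\|+\|w_T\|$. Since $y-X_H\hat w_H=X_Tw_T-X_H(\hat w_H-w_H)$, the same bound holds for $\hat w_T$. This bound is at most $C\|\theta(D+\theta I)^{-1}w\|$. Averaging its square over $w$ finishes the proof. ∎

### B.3 The spectral edge of a Gaussian matrix

**Lemma 3.** Let $m\ge p\ge n\ge C\log m$ and $\Gamma_k=\sqrt p\,(k/p)^{2/3}$. With probability at least $1-Ce^{-cn}$, a standard Gaussian $G\in\mathbb R^{p\times m}$ lies in the set $\mathcal G$ of matrices satisfying:

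- (a) $\|G\|\le\lambda$;
- (b) $\|G_I\|\le\sqrt p+\sqrt m/10$ for every set $I$ of at most $cm$ columns;
- (c) $c\Gamma_k-C\sqrt n\le\lambda-\sigma_k(G)\le C\Gamma_k+C\sqrt n$ for all $k\le p$.

*Proof.* Parts (a) and (b) follow from the usual norm bound and a union bound over $I$.

The singular values of $G$ have the law of those of a bidiagonal matrix with diagonal $\chi_m,\dots,\chi_{m-p+1}$ and subdiagonal $\chi_{p-1},\dots,\chi_1$ (Silverstein, 1985). With the stated probability, replacing each $\chi_j$ by $\sqrt j$ moves them by at most $C\sqrt n$.

The resulting singular values are the top $p$ eigenvalues of the adjacency matrix $\mathcal H$ of a path on $2p$ vertices. Its edge weights $\omega_v$ are $\sqrt m,\sqrt{p-1},\sqrt{m-1},\sqrt{p-2},\dots$. We have
$$z^\top\big((\sqrt m+\sqrt p)I-\mathcal H\big)z=\sum_v\omega_v(z_{v+1}-z_v)^2+\sum_v\pi_vz_v^2,$$
where $\pi_1=\sqrt p$ and $v/(6\sqrt p)\le\pi_v\le v/\sqrt p$ for $v\ge2$. We bound the $k$-th smallest eigenvalue of this form. Put $N=\lceil p^{1/3}k^{2/3}\rceil\in[k,p]$.

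For the lower bound, keep only the edges among the first $N$ vertices, whose weights are at least $\sqrt{p/2}$, and the terms $\pi_vz_v^2$ with $v>N$. The path Laplacian has $k$-th eigenvalue $4\sin^2\frac{(k-1)\pi}{2N}$. For $k\ge2$ this gives $c\min\{\sqrt p\,k^2/N^2,\ N/\sqrt p\}\ge c\Gamma_k$. The case $k=1$ is absorbed by $C\sqrt n$.

For the upper bound, take $z_{2j-1}=z_{2j}=t_j$ with $t$ supported on $\{2,\dots,N+1\}$. The form is then at most
$$\sqrt p\sum_j(t_{j+1}-t_j)^2+CN\|t\|^2/\sqrt p .$$
The first $k$ sine modes give $C\Gamma_k$. If $N=p$, then $k\ge cp$, and unrestricted $t$ gives $C\sqrt p\le C\Gamma_k$. ∎

## Appendix C: Proof of Theorem 1

The case $(L,\gamma)=(2,\infty)$ follows from Theorem 2. Otherwise, Proposition 1 remains true for some $\delta=\delta_n\to0$ that decreases slowly enough, so that also $\tau\to\infty$. Normalize $\hat D\in\mathcal D$. By Lemma 1 and Proposition 2(i),
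$$\mathcal L_\tau(\hat D)\le\hat{\mathcal L}_0(\hat D)+o_P(1)\le\sigma^2\rho_*+o_P(1).$$
Proposition 2(ii) gives the limit $\sigma^2\bar u/(1-\bar u)$, which is the claimed value.

In the two proofs below, constants may depend on $L$, $\gamma$, $\sigma$ and $\sup\operatorname{tr}\Sigma$. Every $D\in\mathcal D$ satisfies
$$d_j\le(n/j)^{1/q},\qquad\sum_{j>k}d_j\le n\,(n/k)^{1/q-1}. \tag{3}$$

### C.1 Proof of Proposition 1

Fix a truncation level $t$ and an accuracy $\eta>0$. Constants may also depend on $\delta$ and $t$. For symmetric $E$, put $\|E\|_\circ=\|E\|+\|E\|_*/n$.

**Step 1: continuity in $D$.** For $Q\in\mathbb R^{p\times n}$ with $\|Q\|\le1$, the quantity $(\sum_i\|X_iQ\|^2)^{1/2}$ is 1-Lipschitz in the data and has mean at most $C\sqrt{mn}$. It is a seminorm in $Q$. A $1/2$-net of size $5^{np}$ therefore bounds it by $C\sqrt{mn}$ for all such $Q$, with probability tending to one.

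Split $E$ into blocks of $n$ eigenvalues in decreasing order of magnitude. The operator norms of the blocks sum to at most $\|E\|_\circ$. Hence
$$\frac1m\sum_i\|X_iEX_i^\top\|\le Cn\|E\|_\circ\quad\text{for all }E,$$
and likewise $\|XEX^\top\|\prec n\|E\|_\circ$ for fixed $E$. The resolvent identity gives
$$|\ell_\tau(D)-\ell_\tau(D')|\le\tau^{-2}\|y\|^2\,\|X(D-D')X^\top\|.$$
So $\mathcal L_\tau$ is $C$-Lipschitz in $\|\cdot\|_\circ$. The same holds for the contribution to $\hat{\mathcal L}_\tau$ of any set of tasks with $\|y_i\|^2\le Cn$.

**Step 2: a net of size $e^{C_\eta np}$.** By (3), truncating $D$ to rank $k=O_\eta(n)$ changes it by at most $\eta$ in $\|\cdot\|_\circ$. If $q=1$, take $k=p=O(n)$ instead.

Group the remaining eigenvalues into dyadic blocks $2^r\le j<2^{r+1}$. Block $r$ equals $FF^\top$ with $F\in\mathbb R^{p\times2^r}$ and $\|F\|^2\le(n/2^r)^{1/q}$. A volumetric net for $F$ approximates the block in operator norm within $\eta2^rn/k^2$. Its log-size is at most $C_\eta\, p\,2^r\log(2k/2^r)$.

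The errors sum to $O(\eta)$ in $\|\cdot\|_\circ$, and the log-sizes sum to $C_\eta np$. After doubling the radius, we may take the net inside $\mathcal D$.

**Step 3: one task.** Fix $D\in\mathcal D$ and $w$ with $\|w\|\le t$. We have
$$\ell_\tau(D)=\min_{v\in\operatorname{range}D}\big\{v^\top D^+v+\|\sigma\xi+X(w-v)\|^2/\tau\big\}. \tag{4}$$
Let $H$ be the first $\lfloor n/2\rfloor$ coordinates and $T$ the rest. By (3), outside probability $e^{-cn}$,
$$\|y\|^2\le Cn,\qquad\sigma_{\min}(X_H)^2\ge cn,\qquad\|A_T\|\le Cn .$$
On this event $\ell_\tau\le C$. The minimizer in (4) satisfies $\|v_T\|^2\le\|D_T\|\ell_\tau$ and $\|X_Hv_H\|\le\|y\|+(\|A_T\|\ell_\tau)^{1/2}$, so $\|v\|\le C$.

By (4), $\sqrt{\ell_\tau}$ restricted to this event is $C/\sqrt n$-Lipschitz in $(X,\xi)$. Apply Gaussian concentration to a Lipschitz extension. Since $\ell_\tau\le\|y\|^2/\tau\prec1$, the exceptional event changes the mean by $o(1)$. Thus, outside probability $e^{-c_\eta n}$,
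$$\|y\|^2\le Cn\quad\text{and}\quad\ell_\tau(D)\ge\bar\ell(D,w)-\eta,\qquad\text{where }\bar\ell(D,w)=\mathbb E[\ell_\tau(D)\mid w]. \tag{5}$$

**Step 4: all tasks.** Condition on the $w_i$. At one net point, (5) fails for more than $\eta m$ of the tasks with $\|w_i\|\le t$ with probability at most $2^me^{-c_\eta\eta mn}$. Since $m/p\to\infty$, a union bound covers the net.

Moreover, $\bar\ell(D,w)=\alpha_D+w^\top M_Dw$ with $0\le\alpha_D\le\sigma^2/\delta$ and $0\preceq M_D\preceq I/\delta$. Assumption 2 gives
$$\Big\|\frac1m\sum_iw_iw_i^\top-\Sigma\Big\|_*\le O_P\big(\sqrt{p/m}\big)\operatorname{tr}\Sigma .$$
Hence $m^{-1}\sum_i\bar\ell(D,w_i)=\mathcal L_\tau(D)+o_P(1)$, uniformly in $D$.

Discard the tasks that fail (5) or have $\|w_i\|>t$. This only lowers $\hat{\mathcal L}_\tau$. By Step 1, the supremum in the proposition is at most
$$C\eta+\delta^{-1}\mathbb E\big[(\sigma^2+\|w\|^2)\mathbf 1_{\{\|w\|>t\}}\big]+o_P(1).$$
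Let $\eta\to0$ and then $t\to\infty$, using $\mathbb E\|w\|^4=O(1)$. ∎

### C.2 Proof of Proposition 2

**Part (i).** Since $b_{\rm task}\to0$, we have $s=o(n)$ and $\sum_{j>s}\nu_j\to0$. Put $k=\min\{p,\lfloor n/\bar u\rfloor\}$, so that $n/k\to\bar u$.

Let $D^\circ$ have eigenvalue $(n/s)^{1/(2q)}$ on the range of $P$ and eigenvalue $d^\circ$ on $k-s$ further directions, with $\operatorname{tr}(D^\circ)^q=n$. Then $d^\circ\to\bar u^{1/q}$, $\|A^{-1}\|\prec1/n$, and
$$\mathbb E\operatorname{tr}A^{-1}\le\frac n{(k-n-1)d^\circ}\to\rho_* .$$
The signal contributes $o(1)$, because
$$\|A^{-1/2}XPw\|^2\le(s/n)^{1/(2q)}\|w\|^2,\qquad \mathbb E\|A^{-1/2}X(I-P)w\|^2\le C\sum_{j>s}\nu_j .$$
Since $y^\top A^{-1}y\prec1$, Chebyshev's inequality proves (i).

**Part (ii), Step 1: the population loss.** Put $R_\tau=(A+\tau I)^{-1}$. Flipping the signs of columns shows that
$$\mathcal L_\tau(D)=\sigma^2\,\mathbb E\operatorname{tr}R_\tau+\sum_j\Sigma_{jj}\,\mathbb E\,x_j^\top R_\tau x_j .$$
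Let $\alpha$ be the component of $x_j$ orthogonal to $\{x_l:l\le n/2,\ l\ne j\}$. Cauchy–Schwarz gives $x_j^\top R_\tau x_j\ge\|\alpha\|^4/\alpha^\top(A+\tau I)\alpha$. By Jensen's inequality and (3),
$$\mathbb E\,x_j^\top R_\tau x_j\ge\Big(d_j+\big(\tau+\textstyle\sum_{l>n/2}d_l\big)\mathbb E\|\alpha\|^{-2}\Big)^{-1}\ge\frac c{d_j+1}.$$
With $\rho=\mathbb E\operatorname{tr}R_\tau+1/\tau$, the hypothesis therefore gives
$$\sigma^2\rho+c\operatorname{tr}\big(\Sigma(D+I)^{-1}\big)\le\sigma^2\rho_*+o(1). \tag{6}$$

Removing column $j$ raises $\operatorname{tr}R_\tau$ by at most $1/\tau$. The Sherman–Morrison formula and Jensen's inequality then give
$$\mathbb E\,d_jx_j^\top R_\tau x_j\le u_j:=\frac{d_j\rho}{1+d_j\rho}.$$
The left sides sum to $n-\tau\,\mathbb E\operatorname{tr}R_\tau$. Hence $\sum_ju_j\ge n-o(n)$.

**Step 2: the spectrum.** Let $g(u)=(u/(1-u))^q$, so that $\sum_jg(u_j)=n\rho^q$. Write $g(u)=a+bu+\chi(u)$, where $a+bu$ is the tangent at $\bar u$. Then $b>0$ and
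$$a=g(\bar u)\Big(1-\frac q{1-\bar u}\Big)\le0 .$$
Either $a=0$ or $\bar u=1/\gamma$. In both cases $pa+nb=ng(\bar u)/\bar u+o(n)=n\rho_*^q+o(n)$.

The sign of $g''(u)$ is that of $2u-(1-q)$. So $\chi$ is strictly convex beyond $(1-q)/2<\bar u$, and concave before that point with $\chi(0)=-a\ge0$. Thus $\chi\ge0$, and $\chi(u)\ge c_\eta u$ whenever $|u-\bar u|>\eta$. Summing over $j$,
$$n(\rho^q-\rho_*^q)+o(n)=b\Big(\sum_ju_j-n\Big)+\sum_j\chi(u_j).$$
The left side is at most $o(n)$ by (6), and both terms on the right are at least $-o(n)$. Therefore
$$\rho\to\rho_*,\qquad\sum_ju_j=n+o(n),\qquad\sum_j\chi(u_j)=o(n),\qquad\operatorname{tr}\big(\Sigma(D+I)^{-1}\big)\to0 .$$
Let $J=\{j:|u_j-\bar u|\le\eta_n\}$ with $\eta_n\to0$ slowly. Then $|J|=n/\bar u+o(n)$, the eigenvalues in $J$ tend to $\bar u^{1/q}$ uniformly, and $\sum_{j\notin J}\min\{d_j,1\}=o(n)$.

**Step 3: the risk.** Apply Lemma 2 with $\theta=\max_{j\in J}d_j$. Its hypotheses hold because $|H|=o(n)$ and $\operatorname{tr}D_T/(n\theta)\to1/\bar u>1$. It shows that $\mathsf{Bias}\to0$ and $\mathsf V([p]\setminus J)\to0$.

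Put $A_0=\theta X_JX_J^\top$. The inverses of $A$, $A_T$ and $A_0$ all have norm $\prec1/n$. The matrix $A-A_T$ has rank $o(n)$, and $\|A_T-A_0\|_*\prec o(n^2)$. The resolvent identity and $\|E\|_F^2\le\|E\|\,\|E\|_*$ give
$$\|A^{-1}-A_0^{-1}\|_F^2\prec o(1/n).$$
Since $\|X_J\|\prec\sqrt n$, we conclude that
$$\mathsf V(J)=\mathbb E\operatorname{tr}(X_JX_J^\top)^{-1}+o(1)=\frac n{|J|-n-1}+o(1)\to\frac{\bar u}{1-\bar u}.\qquad∎$$

## Appendix D: Proof of Theorem 2

The definitions give
$$\frac1n\le\frac sn\le\varepsilon,\qquad\sum_{j>s}\nu_j\le\sigma^2\varepsilon,\qquad\sqrt{n/m}\le b_{\rm fit},\qquad\sqrt m\le\lambda\le3\sqrt m .$$
Every event below fails with probability at most $Ce^{-cn}$. The condition $n\ge C\log m$ pays for union bounds over tasks.

Let $\Xi\in\mathbb R^{s\times m}$ hold the top $s$ coordinates of the $\zeta_i$. Sub-Gaussian matrix bounds give three facts: $\Xi\Xi^\top\succeq (m/2)I$; $\|\Xi_I\|^2\le m/4$ whenever $|I|\le cm$; and each column has squared norm at most a small constant times $n$. We condition on the tasks and may then assume
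$$\lambda\|P'e_i\|\le\frac{\sqrt n}{32},\qquad W^0_{I^c}W^{0\top}_{I^c}\succeq\frac m4P\Sigma\ \ \text{for }|I|\le cm,\qquad\sum_i\|r_i\|^2\le Cm\sigma^2\varepsilon. \tag{7}$$
The last bound is Bernstein's inequality.

For $0\le a\le1$, Cauchy–Schwarz gives $a\|\delta\|+\sigma\sqrt{1-a^2}\le\sigma+\psi(\delta)$. Hence $a\|\delta\|\le\psi(\delta)+\sigma a^2$. So if the columns of $E$ have norm at most $\sqrt n/16$ and $\|E\|_F^2\le2s\lambda^2$, then
$$|\langle E,\Delta\rangle|\le\tfrac1{16}\sqrt n\,\Psi(\Delta)+C\varepsilon\sigma m\sqrt n . \tag{8}$$

### D.1 Proof of Proposition 3

The vectors $g_i=X_i^\top\xi_i/\|\xi_i\|$ form a standard Gaussian matrix $G$ that is independent of the $\xi_i$. Put $k=\lceil n/b_{\rm fit}\rceil\le p$. Then $n/k\le\varepsilon$ and $\Gamma_k\le Cb_{\rm fit}\sqrt m$. Lemma 3 gives $\sigma_k(G)\ge(1-C\varepsilon)\lambda$.

Let $Q$ hold the top $k$ left singular vectors of $G$. Define
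$$Y_i=X_iQ,\qquad z_i=QY_i^+(\sigma\xi_i+X_ir_i).$$
Then $W^0+Z$ interpolates, and $\|Z\|_*^2\le k\|Z\|_F^2$.

**The noise term.** Let $\beta_i$ be the diagonal entries of the projection onto the top $k$ right singular vectors of $G$. Then $\|Q^\top g_i\|^2\ge\sigma_k(G)^2\beta_i$ and $\sum_i\beta_i=k$. This subspace is uniformly distributed, so $|m\beta_i/k-1|\le\sqrt{n/k}$ for all $i$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we get
$$\sum_i\beta_i^{-1}\le(1+2\varepsilon)m^2/k .$$

Rotate the rows of $X_i$ so that $\xi_i$ points along $e_1$. The first row of $Y_i$ is then $g_i^\top Q$. The other rows form a standard Gaussian $(n-1)\times k$ matrix independent of $G$. Its squared singular values are at least $k/4$, and the squared cosine between its row space and $Q^\top g_i$ is at most $4n/k$. Hence
$$\sigma_{\min}(Y_i)^2\ge ck,\qquad\|Y_i^+\xi_i\|^2\le\frac{(1+C\varepsilon)\|\xi_i\|^2}{\lambda^2\beta_i}.$$
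Bernstein's inequality conditional on $G$ yields
$$\sum_i\|Y_i^+\xi_i\|^2\le(1+C\varepsilon)\frac{nm^2}{k\lambda^2}.$$

**The remaining terms.** We have $\|\xi_i\|^2\le4n$ and $\|X_ir_i\|^2\le4n\|r_i\|^2$ for all $i$. By (7), $\sum_i\|Y_i^+X_ir_i\|^2\le C\varepsilon\sigma^2mn/k$.

Put $t_i=\sigma\langle Y_i^+\xi_i,Y_i^+X_ir_i\rangle$. Replacing $\xi_i$ by $-\xi_i$ preserves $GG^\top$ and changes the sign of $t_i$ alone. Hoeffding's inequality therefore gives
$$\Big|\sum_it_i\Big|\le\Big(n\sum_it_i^2\Big)^{1/2}\le C\sigma^2\frac nk\sqrt{nm\varepsilon}\le C\varepsilon\sigma^2\frac{mn}k .$$
Altogether, $k\|Z\|_F^2\le(1+C\varepsilon)\sigma^2nm^2/\lambda^2$. ∎

### D.2 Proof of Proposition 4

Let $F(\Delta)$ be the left side of the claimed inequality minus its right side. Put $\bar\delta_i=(\delta_i-r_i,-\sigma)$ and $\bar X_i=[X_i,\xi_i]$. Interpolation means $\bar X_i\bar\delta_i=0$ for all $i$.

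Take fresh standard Gaussian variables $z_i,g_{0i}\in\mathbb R$, $h_i\in\mathbb R^n$ and $g_i\in\mathbb R^p$. For unit vectors $u_i\in\mathbb R^n$, define
$$Y_{\Delta,u}=\sum_i\big(u_i^\top\bar X_i\bar\delta_i+z_i\|\bar\delta_i\|\big),\qquad Y'_{\Delta,u}=\sum_i\big(\|\bar\delta_i\|h_i^\top u_i-(g_i,g_{0i})^\top\bar\delta_i\big).$$
The covariance of $Y$ exceeds that of $Y'$ by
$$\sum_i\big(\|\bar\delta_i\|\|\bar\delta_i'\|-\langle\bar\delta_i,\bar\delta_i'\rangle\big)\big(1-\langle u_i,u_i'\rangle\big),$$
which is nonnegative and vanishes when $\Delta=\Delta'$. Under these conditions Gordon's (1985) theorem, extended from finite index sets by continuity, gives
$$\Pr\{\exists\Delta:\max_uY_{\Delta,u}+F(\Delta)<0\}\le\Pr\{\exists\Delta:\max_uY'_{\Delta,u}+F(\Delta)<0\}.$$
If some interpolating $\Delta$ has $F(\Delta)<0$, then the left event has conditional probability at least $1/2$ over the $z_i$. It therefore suffices to bound the right side.

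With $G=[g_1,\dots,g_m]$, we have
$$\max_uY'_{\Delta,u}=\sum_i\big(\sigma\|h_i\|+\sigma g_{0i}+g_i^\top r_i\big)+\sum_i\|h_i\|\psi(\delta_i-r_i)-\langle G-G^\perp,\Delta\rangle-\langle G,\Delta^\perp\rangle .$$
We bound the four terms in turn.

1. The first sum is at least $(1-C\varepsilon)\sigma m\sqrt n$. This follows from Gaussian concentration and $\mathbb E\|h_i\|\ge\sqrt n-1/\sqrt n$.
2. All $\|h_i\|$ are at least $\sqrt n/2$. Convexity and $\psi(2\delta)\le4\psi(\delta)$ give $\psi(\delta-r)\ge\psi(\delta)/2-\|r\|^2/(2\sigma)$. So the second sum is at least $\sqrt n\,\Psi(\Delta)/4-C\varepsilon\sigma m\sqrt n$.
3. The matrix $G-G^\perp=PG+(I-P)GP'$ satisfies the hypotheses of (8). Here we use $\|G\|\le\lambda$, $\|Pg_i\|\le\sqrt n/32$ and (7).
4. By Lemma 3, $G\in\mathcal G$, so the maximum in $F$ is at least $\langle G,\Delta^\perp\rangle$.

Since $\frac14-\frac1{16}\ge\frac18$, we get $\max_uY'_{\Delta,u}+F(\Delta)\ge0$ for all $\Delta$ once the constant in $F$ is large enough. ∎

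### D.3 The upper bound

Put $\Delta=\hat W-W^0$, and let $G\in\mathcal G$ attain the maximum in Proposition 4. Define
$$\kappa=\sigma\sqrt{m/n},\qquad S(M)=\lambda\|M\|_*-\langle G,M\rangle\ge0 .$$

**Step 1: comparing the two propositions.** Let $E_0$ be the polar factor of $W^0$. The subgradient inequality for the nuclear norm and the minimality of $\hat W$ give
$$\|\Delta^\perp\|_*\le\|Z\|_*-\langle E_0,\Delta\rangle .$$
By (7), inequality (8) applies to $\lambda E_0$. Combining it with Propositions 3 and 4 yields
$$\Psi(\Delta)\le C\varepsilon\sigma m,\qquad S(\Delta^\perp)\le C\varepsilon n\kappa\sqrt m,\qquad\lambda\|\Delta^\perp\|_*=(1+O(\varepsilon))\,n\kappa\sqrt m . \tag{9}$$
Let $I=\{i:\|\delta_i\|>\sigma\}$. Write $\Delta=\Delta_I+\Delta_{I^c}$, padding with zero columns. The first bound in (9) gives
$$|I|\le C\varepsilon m,\qquad\sum_{i\in I}\|\delta_i\|\le C\varepsilon\sigma m,\qquad\|\Delta_{I^c}\|_F^2\le C\varepsilon n\kappa^2 . \tag{10}$$

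**Step 2: from columns to singular values.** Define
$$M=(I-P)\Delta_{I^c}(I-P')+(I-P)\Delta_I .$$
Then $\hat W-M$ has rank at most $2s$. By (7) and (10),
$$\|M-\Delta^\perp\|_*\le\sum_{i\in I}\|\delta_i\|\,\|P'e_i\|\le C\varepsilon n\kappa .$$
Together with (9), this gives
$$S(M)\le C\varepsilon n\kappa\sqrt m,\qquad n\kappa/4\le\|M\|_*\le2n\kappa . \tag{11}$$

Write $M=\sum_j\sigma_j(M)u_jv_j^\top$. Then $S(M)\ge\sum_j\sigma_j(M)(\lambda-\|Gv_j\|)$, and each term is nonnegative. Call $j$ *localized* if $\|(v_j)_{I^c}\|\le1/10$. For such $j$, Lemma 3(b) gives
$$\|Gv_j\|\le\|G_I\|+\lambda/10\le\lambda-\sqrt m/2 .$$
So the localized singular values sum to at most $C\varepsilon n\kappa$. For the others, use
$$\sum_j\sigma_j(M)^2\|(v_j)_{I^c}\|^2=\|M_{I^c}\|_F^2\le\|\Delta_{I^c}\|_F^2 .$$
The two cases together give
$$\sum_j\min\{\sigma_j(M)^2,\ \kappa\sigma_j(M)\}\le C\varepsilon n\kappa^2 . \tag{12}$$

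**Step 3: the variance.** The eigenvalues of $\hat D$ are $d_j=\sigma_j(\hat W)$. By interlacing, $d_{j+2s}\le\sigma_j(M)$ and $\sigma_{j+2s}(M)\le d_j$. Take $\theta=\kappa/10$ in Lemma 2.

By (12), at most $C\varepsilon n$ singular values of $M$ exceed $\theta$, and they sum to at most $C\varepsilon n\kappa$. With (11), this gives
$$|H|\le C\varepsilon n,\qquad2n\theta\le\operatorname{tr}\hat D_T\le30n\theta,\qquad\sum_j\min\{1,d_j^2/\theta^2\}\le C\varepsilon n .$$
Lemma 2 applies and gives $\mathsf V([p])\le C\varepsilon$.

**Step 4: the bias.** Put $N=\theta(\hat D+\theta I)^{-1}$, so that $\|N\|\le1$ and $\|N\hat W\|\le\theta$. Multiply $W^0_{I^c}=\hat W_{I^c}-\Delta_{I^c}$ on the right by the rank-$s$ projection onto its row space. This shows that
$$\|NW^0_{I^c}\|_F\le\sqrt s\,\theta+\|\Delta_{I^c}\|_F .$$
By (7) and (10),
$$\operatorname{tr}(\Sigma N^2)\le\sum_{j>s}\nu_j+\frac4m\|NW^0_{I^c}\|_F^2\le C\sigma^2\varepsilon .$$
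Lemma 2 now gives $\mathcal R(\hat D)\le C\sigma^2\varepsilon$.

### D.4 The lower bound

For Gaussian tasks the posterior covariance is $\Sigma^{1/2}(I+\Sigma^{1/2}X^\top X\Sigma^{1/2}/\sigma^2)^{-1}\Sigma^{1/2}$. By operator Jensen, every learner has risk at least
$$\sum_j\frac{\nu_j}{1+n\nu_j/\sigma^2}\ge\frac{\sigma^2b_{\rm task}}2 .$$
It remains to show that $\mathsf V([p])\ge cb_{\rm fit}$ when $\varepsilon\le2b_{\rm fit}$.

Let $k=\lceil C_1n/b_{\rm fit}\rceil$ with $C_1$ large, and put $k'=\min\{p,k+2s\}$. Suppose first that $k'<p$. Then $n/p\le b_{\rm fit}/2$, so the second term of $b_{\rm fit}$ is at least $b_{\rm fit}/2$. This gives $\Gamma_k\ge C_1^{2/3}b_{\rm fit}\sqrt m/4$. By Lemma 3(c),
$$\lambda-\sigma_k(G)\ge cC_1^{2/3}b_{\rm fit}\sqrt m .$$
Von Neumann's trace inequality gives $S(M)\ge(\lambda-\sigma_k(G))\sum_{j>k}\sigma_j(M)$. By (11) and interlacing,
$$\sum_{j>k'}d_j\le CC_1^{-2/3}n\theta .$$
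This also holds trivially when $k'=p$.

The leverage scores $l_j=d_jx_j^\top A^{-1}x_j$ sum to $n$. Since $\|A^{-1}\|\prec1/(n\theta)$, we have $\mathbb E\sum_{j>k'}l_j\le CC_1^{-2/3}n\le n/2$. By Cauchy–Schwarz,
$$\frac{n^2}4\le\Big(\mathbb E\sum_{j\le k'}l_j\Big)^2\le\mathsf V([p])\cdot\mathbb E\sum_{j\le k'}\|x_j\|^2=k'n\,\mathsf V([p]).$$
Hence $\mathsf V([p])\ge n/(4k')\ge cb_{\rm fit}$. ∎

## Appendix E: Proof of Theorem 3

By rescaling, assume $\sigma=1$. Put $\tau=n^{-3}$ and
$$v_*=\max_{\|b\|=1}\operatorname{Var}\phi(b^\top\tilde x)=\max_{\alpha^2+\beta^2=1}\operatorname{Var}\phi(\alpha g+\beta),\qquad g\sim\mathcal N(0,1).$$
This is a positive absolute constant. Since $\phi$ is convex and increasing, the variance is nondecreasing in the shift $\beta$. So we may fix a maximizer with $\alpha>0$ and $\beta\ge0$.

**Step 1: a competitor.** Let $b=(\alpha b',\beta)$ with $b'\sim\mathcal N(0,I/p)$. Since $\mathbb E\|b\|^2=1$ and $\phi$ is homogeneous, the kernel of this random neuron is $K_{\mu_0}$ for a probability measure $\mu_0$ on the sphere.

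Let $\nu$ be the least eigenvalue of $XX^\top/p$, and let $t=\|XX^\top/p-I\|$. Given $X$, we can write $Xb'=\sqrt\nu\,g+g'$ in law. Here $g$ is standard Gaussian in $\mathbb R^n$, and $g'$ is an independent centered Gaussian vector with coordinate variances at most $2t$.

Conditioning on $g'$ shows that $K_{\mu_0}(X)$ dominates the diagonal matrix with entries
$$\mathbb E\operatorname{Var}\big(\phi(\alpha\sqrt\nu\,g_l+\alpha g_l'+\beta)\mid g'\big).$$
Each entry is at least $c\nu$, because the shift is nonnegative with probability at least $1/2$. Each is also at least $v_*-C\sqrt t$, because $\phi$ is 1-Lipschitz. Therefore
$$\mathbb E\|K_{\mu_0}(X)^{-1}\|\le\frac1{v_*}+C\,\mathbb E\big[\sqrt t\,(1+1/\nu)\big]\le\frac1{v_*}+C\Big(\frac np\Big)^{1/4}\le\frac1{v_*}+\frac C{\sqrt n}.$$

Take $\mu^\circ=\eta\mu_*+(1-\eta)\mu_0$ with $\eta=R/(2\sqrt n)$. Since $f(X)f(X)^\top\preceq\|a\|_{L^2(\mu_*)}^2K_{\mu_*}(X)$, Lemma 1 gives
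$$\mathbb E\hat{\mathcal L}_\tau(\hat\mu)\le\mathbb E\hat{\mathcal L}_0(\mu^\circ)\le\frac{R^2}\eta+\frac{n/v_*+C\sqrt n}{1-\eta}\le\frac n{v_*}+CR\sqrt n . \tag{13}$$

**Step 2: uniform convergence.** By Jensen's inequality, all moments of $K_\mu(x,x)$ are bounded uniformly in $\mu$. Thus $\|y\|^2\prec nR^2\le n^2$. Tasks with $\|y\|^2>n^3$ therefore contribute at most $\tau^{-1}n^{-15}\mathbb E\|y\|^{12}\le C$ to $\mathcal L_\tau(\mu)$.

On the other tasks, $\ell_\tau$ is $n^9$-Lipschitz in the Gram matrix for the Frobenius norm. Symmetrization and the vector contraction inequality (Maurer, 2016) give
$$\mathbb E\sup_\mu\big(\mathcal L_\tau(\mu)-\hat{\mathcal L}_\tau(\mu)\big)\le C+\frac{Cn^9}m\,\mathbb E\sup_\mu\sum_{i,l,l'}\epsilon_{ill'}K_\mu(x_{il},x_{il'}).$$
Here $x_{il}$ is sample $l$ of task $i$, and the $\epsilon_{ill'}$ are independent signs.

The sum is linear in $\mu$, so the supremum is over single neurons $b$. For fixed $(l,l')$, the $m$ summands are independent, and their increments have sub-exponential norm at most $C\|b-b'\|$. Bernstein's inequality and chaining (Dirksen, 2015) bound each expected supremum by $C(\sqrt{mp}+p)$. The right side is thus at most $C+Cn^{11}\sqrt{p/m}\le C$. With (13),
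$$\mathbb E\mathcal L_\tau(\hat\mu)\le n/v_*+CR\sqrt n . \tag{14}$$

**Step 3: the norm controls the prediction errors.** Fix $\mu$, and let $\Phi$ be the feature map of $K_\mu$. Let $x_1,\dots,x_n$ now denote the test inputs. Let $\hat f_k^\tau$ be the ridge predictor with parameter $\tau$ from the first $k$ samples, and put $e_k=\hat f^\tau_k(x_{k+1})-f(x_{k+1})$.

Successive Schur complements give
$$\ell_\tau(\mu)=\sum_{k=0}^{n-1}\frac{(\xi_{k+1}-e_k)^2}{v_k},\qquad v_k=\tau+\min_{z\in\mathbb R^k}\Big\{\Big\|\Phi(x_{k+1})-\sum_{l\le k}z_l\Phi(x_l)\Big\|^2+\tau\|z\|^2\Big\}.$$
By definition of $v_*$, we have $\mathbb E\|\Phi(x)-\mathbb E\Phi(x)\|^2\le v_*$. For $k\ge1$, choosing $z_l=1/k$ gives $\mathbb Ev_k\le(v_*+\tau)(1+1/k)$.

Average over $\xi_{k+1}$ and apply
$$\frac{1+e^2}v\ge\frac{2\sqrt{1+e^2}}{v_*}-\frac v{v_*^2}.$$
Since $\sqrt{1+e^2}-1\ge c\min\{e^2,1\}$, we obtain for every $\mu$
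$$\mathcal L_\tau(\mu)\ge\frac n{v_*}-C\log n+c\sum_{k=1}^{n-1}\mathbb E\min\{e_k^2,1\}.$$
Comparing with (14) proves the upper bound for the ridge predictors $\hat f_k^\tau$.

**Step 4: removing the ridge.** Let $K=K_{\hat\mu}(X)$. By (14), $\mathbb E\operatorname{tr}(K+\tau I)^{-1}\le\mathbb E\ell_\tau(\hat\mu)\le Cn$. Fix $k$. By Markov's inequality, outside probability $C/\sqrt n$,
$$\operatorname{tr}(K+\tau I)^{-1}\le n^{3/2},\qquad\ell_\tau(\hat\mu)\le n^{3/2},\qquad K_{k+1,k+1}\le\sqrt n .$$
On this event $K$ and its leading $k\times k$ block $K_k$ have least eigenvalue at least $n^{-3/2}/2$.

Let $h=(K_{l,k+1})_{l\le k}$. We have $h^\top K_k^{-1}h\le K_{k+1,k+1}$ and $y_{1:k}^\top(K_k+\tau I)^{-1}y_{1:k}\le\ell_\tau(\hat\mu)$. Hence
$$\big|\hat f_k(x_{k+1})-\hat f_k^\tau(x_{k+1})\big|=\tau\big|h^\top K_k^{-1}(K_k+\tau I)^{-1}y_{1:k}\big|\le\tau\cdot n^{1/4}\cdot2n^{3/2}\cdot n^{3/4}=\frac2{\sqrt n}.$$
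The truncated loss is at most one and $R\ge1$, so the upper bound follows.

**Step 5: optimality.** Let $s=\lfloor cR\sqrt n\rfloor\ge1$ and $f(x)=\sum_{j\le s}w_jx^{(j)}$, where $x^{(j)}$ is coordinate $j$ and $w\sim\mathcal N(0,I_s/n)$. Since $t=\phi(t)-\phi(-t)$, we can take $\mu_*$ uniform on the first $s$ coordinate vectors and their negatives. Then $\|a\|^2_{L^2(\mu_*)}=4s\|w\|^2$, so for small $c$ these tasks share a hidden layer of size $R$.

Given $k\le n$ samples, the posterior covariance of $w$ is at least $I/(10n)$ with probability at least $1/2$. With constant probability, $f(x)$ is therefore conditionally Gaussian with variance at least $cs/n$. Every learner then has truncated loss at least $cs/n\ge cR/\sqrt n$. ∎
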